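# The curse of parametric complexity for Hamilton–Jacobi solution operators

Claude

*Autonomous unpublished manuscript*

### Continuous nonconvex Hamiltonians in three or more dimensions

**Contents**

1 Introduction · 2 Deep operator networks · 3 Mathematical formulations · 4 Approximation rates · 5 Lower bounds for solution operators · Appendix A Construction of the Hamiltonian · Appendix B Proof of Theorem 5.1 · Appendix C Proofs of Theorems 5.2 and 5.3 · References

**Abstract**

General Lipschitz operators require exponentially large neural networks, while solution operators of partial differential equations (PDEs) are expected to be much cheaper. We show that a well-posed PDE in a fixed dimension can have the exponential cost. For every $d\ge3$ and integer $s\ge1$ we construct a coercive Hamilton–Jacobi equation, arbitrarily close to the eikonal equation, whose solution operator is nonexpansive and has uniformly Lipschitz outputs. A deep operator network (DeepONet) of accuracy $\varepsilon$ on the unit ball of $C^s$ needs $\exp(\varepsilon^{-(d-1)/s+o(1)})$ neurons. This holds for ReLU and tanh branch networks of any depth, with arbitrary weights, linear encoders and trunks. The Hamiltonian is nonconvex in the gradient and only continuous in space. For the space-time solution operator of a Baire-generic Hamiltonian in the class considered, the same bound holds along a sequence of accuracies. Every convex Hamiltonian in that class admits networks of polynomial size.

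**Keywords**

Deep operator networks, Curse of parametric complexity, Hamilton–Jacobi equations, Viscosity solutions, Approximation theory

**MSC Codes**

41A46, 68T07, 35F21, 49L25

## 1 Introduction

In this paper, we ask whether an operator becomes cheap to approximate because it solves a well-posed PDE. The approximators are deep operator networks (Chen and Chen, 1995; Lu et al., 2021).

The review of Shin et al. (2024, Sections 8.3 and 8.4) contrasts two kinds of estimates. For a general Hölder continuous operator, the network size is exponential in a power of $1/\varepsilon$. For solution operators of PDEs, emulating a numerical method or a solution formula reduces it to a polynomial or less, e.g., in Deng et al. (2022), Lanthaler et al. (2022) and Marcati and Schwab (2023).

The exponential cost is unavoidable for general operators (Mhaskar and Hahm, 1997; Lanthaler and Stuart, 2023; Lanthaler, 2024). Lanthaler and Stuart call this the *curse of parametric complexity*. The hard operators in these works are abstract. In fact, Lanthaler and Stuart present Hamilton–Jacobi equations, with smooth Hamiltonians and over short times, as a case where the curse is overcome. For particular PDEs, lower bounds have been derived from the linear reconstruction (Lanthaler et al., 2022) and from the size of a class of governing laws (Schaeffer, 2026). We know of no earlier superpolynomial lower bound, at unrestricted depth, for a Lipschitz solution operator of a PDE in a fixed dimension.

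We prove such a bound for $u_t+H(x,\nabla u)=0$ in dimension $d\ge3$. The Hamiltonian is a minimum of five eikonal Hamiltonians with continuous coefficients. For $C^s$ initial data, the logarithm of the required size lies between $\varepsilon^{-(d-1)/s+o(1)}$ and $C\varepsilon^{-d/s}$. A second choice of coefficients rules out every algebraic rate even for analytic data. Our coefficients are not Hölder continuous, and we make no claim for a fixed smooth Hamiltonian. Roughness alone does not explain the result, since convex Hamiltonians of any roughness have polynomial complexity.

The main step is to make the equation evaluate an *arbitrary* Boolean function of about $\varepsilon^{-(d-1)/s}$ bits of its initial condition. The obstacle is that solutions are Lipschitz, so a structure of tiny diameter can hold only tiny differences of values. We place one entry of the truth table at each of exponentially many length scales around a point. The outcome then sets the growth rate of the solution near that point.

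Several earlier ideas inform the construction. Structures on many scales obstruct the stochastic homogenization of nonconvex Hamiltonians in Ziliotto (2017) and Feldman and Souganidis (2017). Junction conditions reduce to one parameter in the quasiconvex case (Imbert and Monneau, 2017), while effective boundary conditions are richer in the nonconvex case (Guerand, 2017). Our supersolution follows a coordinate in which a rejected input differs from an accepted one, as in the game of Karchmer and Wigderson (1990). The passage from Boolean functions to network size is the VC-dimension argument used by Yarotsky (2017).

In Section 2, we describe the networks. In Section 3, we introduce the equations and recall their stability. In Section 4, we give upper bounds. In Section 5, we state the lower bounds, whose proofs occupy the appendices.

## 2 Deep operator networks

Fix the activation function to be ReLU or tanh. A *network with $S$ neurons* computes $S$ numbers in succession. Each is the activation applied to an affine function of the inputs and the earlier numbers. The outputs are affine functions of the inputs and all $S$ numbers. Depth, connectivity and the magnitude of the weights are unrestricted.

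Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. A DeepONet with $S$ neurons is an operator

$$
\mathcal G_{\mathbb N}(u_0)(x)=\sum_{k=1}^p \underbrace{b_k(T_mu_0)}_{\text{branch}}\ \underbrace{t_k(x)}_{\text{trunk}}, \tag{2.1}
$$

where $T_m:C(\mathbb T^d)\to\mathbb R^m$ is linear and $(b_1,\dots,b_p)$ is a network with $S$ neurons. For space-time outputs, $t_k$ depends on $(x,t)$. In the lower bounds, $m$, $p$, $T_m$ and the measurable functions $t_k$ are arbitrary and cost nothing.

**Lemma 2.1** (Hard Boolean functions). *For every sufficiently large $N$ there is $f_N:\{\pm1\}^N\to\{0,1\}$ with the following property. If $\Phi$ is a real-valued network on $\mathbb R^N$ with at most $2^{N/7}$ neurons, then $\mathbb I_{\{\Phi(z)>0\}}\ne f_N(z)$ for at least a quarter of all $z$.*

*Proof.* These networks fit in one architecture with $S=\lfloor2^{N/7}\rfloor$ neurons and $W\le(S+1)(N+S+1)$ parameters. Its VC dimension $V$ is $O(W^2)$ for ReLU (Goldberg and Jerrum, 1995) and $O(W^2S^2)$ for tanh (Karpinski and Macintyre, 1997). Hence $V=O(2^{6N/7})$.

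By the Sauer–Shelah lemma, at most $(2^N+1)^V$ Boolean functions are realized. By Hoeffding's inequality, a uniformly random $f$ differs from a given function on less than a quarter of the points with probability at most $\exp(-2^N/8)$. A union bound finishes the proof. □

## 3 Mathematical formulations

We consider viscosity solutions of

$$
u_t+H(x,\nabla u)=0\quad\text{in }\mathbb T^d\times(0,\infty),\qquad u(\cdot,0)=u_0. \tag{3.1}
$$

Let $\mathcal H$ be the set of functions $H(x,q)$ on $\mathbb T^d\times\mathbb R^d$ that are 1-Lipschitz in $q$ and for which $H(x,q)-|q|$ is bounded and uniformly continuous. It is a complete metric space under $\|H-H'\|_\infty$. We write $\beta(H)=\sup\big|H(x,q)-|q|\big|$. The two solution operators are

$$
\mathcal G^H(u_0)=u(\cdot,1),\qquad \overline{\mathcal G}{}^H(u_0)=u|_{\mathbb T^d\times[0,1]}.
$$

**Example 3.1** (Eikonal equation). For continuous $a$ and $V$, the convex Hamiltonian $|q-a(x)|-V(x)$ belongs to $\mathcal H$. It describes a controller who moves with velocity $|v|\le1$, pays $V-a\cdot v$ per unit time, and pays $u_0$ at the end.

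**Example 3.2** (Switching Hamiltonian). Let

$$
H(x,q)=\min\Big\{|q|,\ \min_{1\le k\le4}\big(|q-a_k(x)|-V_k(x)\big)\Big\},\qquad 0\le V_k\le|a_k|, \tag{3.2}
$$

with bounded, uniformly continuous coefficients. Here an opponent decides at each instant which of five costs the controller pays. Note that $H(x,0)=0$, so constants are solutions, and that $\beta(H)\le2\max_k\|a_k\|_\infty$.

### 3.1 Stability

We use the following classical facts; see Crandall and Lions (1983) and Barles (2013). They also hold on $\mathbb R^d$ without periodicity.

**Proposition 3.3** (Well-posedness). *For $H\in\mathcal H$ and bounded Lipschitz $u_0$, problem (3.1) has a unique viscosity solution that is bounded on bounded time intervals. Moreover:*

1. *Let $\underline u$ be a bounded upper semicontinuous subsolution and $\overline u$ a bounded lower semicontinuous supersolution in $B(x_0,R)\times(0,T)$. If $\underline u\le\overline u$ on $B(x_0,R)$ at $t=0$, then $\underline u\le\overline u$ wherever $|x-x_0|+t<R$ and $t<T$.*
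2. *The solutions for $(H,u_0)$ and $(H',u_0')$ satisfy $\|u(\cdot,t)-u'(\cdot,t)\|_\infty\le\|u_0-u_0'\|_\infty+t\|H-H'\|_\infty$.*
3. *If $|\nabla u_0|\le L$, then $|u_t|\le L+\beta(H)$ and $|\nabla u|\le L+2\beta(H)$.*

### 3.2 Input classes

For an integer $s\ge1$, let

$$
\mathcal K_s=\Big\{u_0\in C^s(\mathbb T^d):\max_{0\le k\le s}\|\nabla^ku_0\|_\infty\le1\Big\},\qquad
\mathcal K_\omega=\Big\{u_0:\sum_{\xi\in\mathbb Z^d}e^{|\xi|}|\hat u_0(\xi)|\le1\Big\}.
$$

The functions in $\mathcal K_\omega$ are analytic. The set $\mathcal K_s$ can be covered by $\exp(C\varepsilon^{-d/s})$ balls of radius $\varepsilon$ in the uniform norm. The same holds with $s=1$ for a bounded set of Lipschitz functions (Kolmogorov and Tikhomirov, 1959).

## 4 Approximation rates

The next result uses standard arguments and provides the scale for the lower bounds. Its second part rests on min-plus linearity, as in Fleming and McEneaney (2000).

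**Theorem 4.1** (Upper bounds). *Let $H\in\mathcal H$ and $0<\varepsilon<1$. There is a DeepONet with point sensors and ReLU branch and trunk networks that approximates $\overline{\mathcal G}{}^H$ uniformly on $\mathcal K_s$ within $\varepsilon$. Its number of nonzero parameters is at most*

1. *$\exp(C\varepsilon^{-d/s})$ in general;*
2. *$C\varepsilon^{-2d-1}$ if $H$ is convex in $q$.*

*The constant $C$ depends only on $d$, $s$ and $\beta(H)$.*

*Proof.* It suffices to reach the error $C\varepsilon$. Choose an $\varepsilon$-dense set of sensors $x_1,\dots,x_m$ with $m\le C\varepsilon^{-d}$. As trunks take the $p\le C\varepsilon^{-d-1}$ nodal functions of a uniform simplicial mesh of $[-\pi,\pi]^d\times[0,1]$. Each is a ReLU network of bounded size (He et al., 2020). By Proposition 3.3(3), it remains to approximate $u(P)$ at each node $P$. A minimum or maximum of $n$ numbers costs $O(n)$ parameters.

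For (1), let $\{v_i\}\subset\mathcal K_s$ be an $\varepsilon$-net. By Proposition 3.3(2), the number

$$
\min_i\Big[\overline{\mathcal G}{}^H(v_i)(P)+\max_j|u_0(x_j)-v_i(x_j)|\Big]
$$

is within $2\varepsilon$ of $u(P)$.

For (2), let $U_j$ solve (3.1) with initial value $\operatorname{dist}(\cdot,x_j)$, and put $U=\min_j(u_0(x_j)+U_j)$. As a minimum of solutions, $U$ is a supersolution. It is Lipschitz and satisfies the equation almost everywhere, so mollification and convexity show that it is also a subsolution. Since $u_0\le U(\cdot,0)\le u_0+2\varepsilon$, we have $|U(P)-u(P)|\le2\varepsilon$. □

## 5 Lower bounds for solution operators

From now on $d\ge3$. We write $x=(\rho,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\Omega_r=[-3,3]\times\{|y|\le r\}$.

### 5.1 Evaluating Boolean functions

**Theorem 5.1** (Boolean functions in a Hamilton–Jacobi equation). *There are positive constants $c,c_0,C,C_0,C_1,\dots$, depending only on $d$, with the following property. Let $0<r\le1$, $0<h\le cr$ and $\kappa>0$. There exist*

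- *an integer $N\ge c(r/h)^{d-1}$,*
- *a set $D\subset\Omega_r$ with $0\in D$ and $|D|\ge cr^{d-1}$,*
- *smooth functions $u^z\ge0$, $z\in\{\pm1\}^N$, supported in $\Omega_r$, affine in $z$, with $\|\nabla^ku^z\|_\infty\le C_k\kappa h^{-k}$,*

*such that every $f:\{\pm1\}^N\to\{0,1\}$ is realized in the following sense. There are smooth $a_k,V_k$, supported in $\Omega_r$, with $0\le V_k\le|a_k|\le C\kappa/h$, for which the solution on $\mathbb R^d$ with Hamiltonian (3.2) and initial value $u^z$ satisfies*

$$
u(\cdot,1)=0\ \text{ on }D\quad\text{if }f(z)=0,\qquad u(\cdot,1)\ge c_0\kappa\ \text{ on }D\quad\text{if }f(z)=1. \tag{5.1}
$$

*Conclusion (5.1) persists under any change of the coefficients and initial value outside $\Omega_r$, provided that $H$ keeps the form (3.2) and $u_0$ stays nonnegative, bounded and Lipschitz.*

The proof, in Appendices A and B, has three steps. *First*, we place a *bar* and $2N$ *keys* in a cone. The initial value is positive on one key from each of $N$ pairs. Every string accepted by $f$ is assigned its own distance from the apex, and at that distance its $N$ keys slide over the bar and cover it.

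*Second*, for an accepted input we join the bar to the keys that cover it. This gives a Lipschitz subsolution that rises at a rate proportional to $\kappa$, however small the scale of the junction is.

*Third*, a rejected input differs from each accepted string in some coordinate. These coordinates give a closed set on which the controller can stay without cost, and hence a supersolution.

### 5.2 A single equation with exponential complexity

**Theorem 5.2** (Curse of parametric complexity). *Let $d\ge3$, let $s\ge1$ be an integer and let $\beta>0$.*

1. *There are $H\in\mathcal H$ of the form (3.2), with $\beta(H)\le\beta$, and a probability measure $\mu$ on $\mathcal K_s$ such that the following holds for all sufficiently small $\varepsilon$. Every DeepONet with $S$ neurons and*

$$
\int\|\mathcal G^H(u_0)-\mathcal G_{\mathbb N}(u_0)\|_{L^1(\mathbb T^d)}\,d\mu(u_0)\le\varepsilon \tag{5.2}
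$$

*satisfies*

$$
S\ge\exp\Big(\varepsilon^{-(d-1)/s}\big(\log\tfrac1\varepsilon\big)^{-C}\Big).
$$

2. *There are another such $H$ and a probability measure $\mu$ on $\mathcal K_\omega$ for which (5.2), with $\varepsilon$ sufficiently small, implies*

$$
S\ge\exp\Big(\big(\log\tfrac1\varepsilon\big)^{d-1}\big(\log\log\tfrac1\varepsilon\big)^{-C}\Big).
$$

*The constant $C$ depends only on $d$ and $s$.*

*Proof.* See Appendix C.1. □

The error in (5.2) is at most a constant times the root-mean-square or uniform error, so the bounds apply to those as well. Since $d-1\ge2$, the second bound exceeds every power of $1/\varepsilon$. The proof uses only that $\mathcal G_{\mathbb N}(\cdot)(x)$ is, for each fixed $x$, a network with $S$ neurons applied to linear measurements. It therefore also covers nonlinear decoders, with their neurons counted in $S$.

### 5.3 Generic Hamiltonians

**Theorem 5.3** (The curse is generic). *Let $d\ge3$. There is a dense $G_\delta$ subset of $\mathcal H$ whose elements $H$ have the following property. For every integer $s\ge1$ and every $0<\gamma<(d-1)/s$, there are arbitrarily small $\varepsilon$ for which every DeepONet with*

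$$
\sup_{u_0\in\mathcal K_s}\ \sup_{\mathbb T^d\times[0,1]}\big|\overline{\mathcal G}{}^H(u_0)-\mathcal G_{\mathbb N}(u_0)\big|\le\varepsilon
$$

*has more than $\exp(\varepsilon^{-\gamma})$ neurons.*

*Proof.* See Appendix C.2. □

### 5.4 Training data

**Corollary 5.4** (Number of training pairs). *Fix $d\ge3$, an integer $s\ge1$, $A\ge1$ and $\beta>0$. A deterministic learner chooses inputs in $\mathcal K_s$ adaptively and receives each $\mathcal G^H(u_0)$ with an arbitrary error of uniform size at most $\varepsilon^A$. Suppose that it recovers $\mathcal G^H$ uniformly on $\mathcal K_s$ within $\varepsilon$, for every $H$ of the form (3.2) with smooth coefficients and $\beta(H)\le\beta$. Then, for small $\varepsilon$, it needs at least $\exp(c\varepsilon^{-(d-1)/s})$ pairs in the worst case, where $c=c(d,s,\beta)>0$.*

*Proof.* Apply Theorem 5.1 with $r=1$, $\kappa=3\varepsilon/c_0$ and $h=(C'\kappa)^{1/s}$, and periodize. For $C'$ large, $u^z\in\mathcal K_s$ and $\beta(H)\le\beta$. By (5.1), the $2^{2^N}$ operators are at mutual distance at least $3\varepsilon$.

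Round every answer to a fixed $\varepsilon^A$-net of the possible outputs. By Proposition 3.3, the net may be chosen with at most $\exp(C\varepsilon^{-Ad})$ elements. Distinguishing the operators with $n$ answers requires $nC\varepsilon^{-Ad}\ge2^N\log2$. □

**Remark 5.5.** We have not closed the gap between the exponents $(d-1)/s$ and $d/s$. The cases $d=1,2$ also remain open, because the bar and the keys need a cross-section of dimension at least two.

## Appendix A Construction of the Hamiltonian

In Appendices A and B, constants depend only on $d$ and, where indicated, on the order of a derivative.

### A.1 Coordinates on a cone

Let $\Sigma=(-1,N+2)\times(-6,6)^{d-2}$, with points $w=(w_1,w_2,w')$. The component $w'\in\mathbb R^{d-3}$ is absent when $d=3$.

**Lemma A.1** (Folding a strip). *If $h\le cr$, there are $N\ge\max\{2,c(r/h)^{d-1}\}$ and a diffeomorphism $\Theta$ of $\Sigma$ onto an open subset of $\{|y|<r/10\}$ such that $\Theta(1,0,0)=0$ and*

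$$
|\nabla^k\Theta|\le C_kh,\qquad|\nabla^k\Theta^{-1}|\le C_kh^{-k}\qquad(k\ge1).
$$

*Proof.* Traverse the grid $\{L,2L,\dots,nL\}^{d-1}$ by a nearest-neighbor path that visits each point once. Round every corner with the same smooth planar arc. Parametrize the resulting curve by arc length, and carry the cross-section $(-6,6)^{d-2}$ along it by a parallel normal frame. For $L=L(d)$ large, and arcs of size proportional to $L$, this tube is embedded.

Up to rigid motions the tube consists of finitely many kinds of pieces, which gives uniform derivative bounds. Its length is at least $cn^{d-1}$ and its diameter is at most $Cn$. Scale by $h$, take $n$ to be a small multiple of $r/h$, and translate. □

We use $(\rho,w)$ as coordinates on the open cone $\mathcal C=\{(\rho,\rho\Theta(w)):\rho>0,\ w\in\Sigma\}$. On $\mathcal C$ we have $|y|\le r\rho/10$.

Two small constants $c_1\le1/8$ and $c_2$ will be fixed in Lemma A.2. Put

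$$
\rho_1=\frac{c_1}{16},\qquad \tau=\frac{c_2}{N}\log\frac{\rho}{20\rho_*},\qquad x_*=(\rho_*,0),
$$

where $\rho_*>0$ is chosen so that $\tau=4\cdot2^N+2$ at $\rho=\rho_1/2$. In particular, $20\rho_*<\rho_1/2$.

### A.2 The bar, the keys and the return function

Fix a smooth even $g:\mathbb R\to[0,1]$ with $g=1$ on $[0,\frac12]$, $g'<0$ on $(\frac12,\frac34)$ and $g=0$ on $[\frac34,\infty)$. List the elements of $\{\pm1\}^N$ as $z^1,\dots,z^{2^N}$, and let $I=\{i:f(z^i)=1\}$. For $1\le j\le N$ and $\sigma=\pm1$, define

$$
m_{j,\sigma}(\tau)=4-4\sum_{i\in I:\ z^i_j=\sigma}g(\tau-4i)\ \in[0,4].
$$

The profiles of the bar and the keys are

$$
\chi_0=g\big(2\operatorname{dist}(w_1,[1,N])\big)\prod_{l\ge2}g(2w_l),\qquad
\chi_{j,\sigma}=g(w_1-j)\,g\big(w_2-\sigma m_{j,\sigma}(\tau)\big)\prod_{l\ge3}g(w_l).
$$

We say that a key is *at rest* when $m_{j,\sigma}=4$. All keys are at rest for $\rho\ge\rho_1/2$. For each $j$ and $\tau$, at least one of the two keys is at rest. Hence keys whose indices $j$ have the same parity have disjoint supports in $\mathcal C$. For $i\in I$, the keys of $z^i$ cover the bar:

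$$
\max_j\chi_{j,z^i_j}=1\quad\text{on }\operatorname{supp}\chi_0\quad\text{when }\tau=4i. \tag{A.1}
$$

Let $|x|_r=(\rho^2+|y|^2/r^2)^{1/2}$, so that $|x|_r\ge|x|$. Define the *return function* $R$ on $\mathbb R^d$, and the bar and key functions on $\mathcal C$, by

$$
R=-\kappa|x-x_*|_r,\qquad \psi_0=\kappa\rho(6\chi_0-2)-2\kappa\rho_*,\qquad \psi_{j,\sigma}=\kappa\rho(7\chi_{j,\sigma}-2)-20\kappa\rho_*.
$$

By Lemma A.1, their gradients are bounded by $C\kappa/h$. On $\mathcal C$ we have $R\ge-\kappa(1.1\rho+\rho_*)$. Thus $\psi_0\ge R$ forces $\rho(6\chi_0-0.9)\ge\rho_*$, and $\psi_{j,\sigma}\ge R$ forces $\rho(7\chi_{j,\sigma}-0.9)\ge19\rho_*$. It follows that

$$
\psi_0\ge R\ \Longrightarrow\ \chi_0>\tfrac18,\ \rho>\tfrac{\rho_*}6;\qquad
\psi_{j,\sigma}\ge R\ \Longrightarrow\ \chi_{j,\sigma}>\tfrac18,\ \rho>3\rho_*. \tag{A.2}
$$

Call a path $\rho\mapsto(\rho,\rho\Theta(w(\tau)))$ *slow* if $w$ is piecewise smooth with $|dw/d\tau|\le(N+1)\|g'\|_\infty$.

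**Lemma A.2** (Directions of increase). *The constants $c_1,c_2$ can be chosen so that*

$$
\nabla\psi(x)\cdot v\ge c_1\kappa|v|>0 \tag{A.3}
$$

*in each of the following cases. In (a) and (b), $\psi$ is a bar or key function with profile $\chi$.*

- *(a) $\chi(x)\ge\frac12$, and $v$ is the velocity of a slow path leaving $x$ with $\rho$ increasing.*
- *(b) $\frac1{16}\le\chi(x)\le\frac12$, and $v=(0,\rho\,D\Theta(w)\nabla_w\chi)$.*
- *(c) $\psi=R$, $\rho\ge2\rho_*$, and $v$ is the velocity of a slow path leaving $x$ with $\rho$ decreasing.*
- *(d) $\psi=R$, $x\ne x_*$, and $v=x_*-x$.*

*Proof.* Along a slow path, $|\rho\,dw/d\rho|\le Cc_2$. For $c_2$ small we therefore have

$$
|dy/d\rho|\le r/5,\qquad|\rho\,d\chi/d\rho|\le1/14 .
$$

In particular, the speed with respect to $\rho$ is at most 2. In case (a), $d\psi/d\rho\ge\kappa(1-\frac7{14})=\kappa/2$.

In case (b), $\chi$ is a product of $d-1$ values of $g$. One of them lies in $[\frac1{16},2^{-1/(d-1)}]$, a range in which $|g'|$ is bounded below, and the product of the others is at least $\frac1{16}$. Hence $|\nabla_w\chi|\ge c$. Now $\nabla\psi\cdot v\ge6\kappa\rho|\nabla_w\chi|^2$ and $|v|\le C\rho h|\nabla_w\chi|$, with $h\le1$.

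In case (c), $|y|/r\le(\rho-\rho_*)/5$, so

$$
\frac{d}{d\rho}|x-x_*|_r=\frac{\rho-\rho_*+r^{-2}\,y\cdot dy/d\rho}{|x-x_*|_r}\ge\frac12 .
$$

In case (d), $\nabla R\cdot v=\kappa|v|_r\ge\kappa|v|$. None of these bounds depends on $\rho_1$ or $\rho_*$, so we may now fix $c_1$. □

### A.3 Coefficients and initial values

Since $\psi_0(x_*)=2\kappa\rho_*$, there is $r_*\in(0,\rho_*)$ such that $\{|x-x_*|_r\le r_*\}\subset\mathcal C$ and $\psi_0>0\ge R$ on this set. To each function $\psi$ we attach a compact set $A_\psi$ and an open set $O_\psi\supset A_\psi$.

| $\psi$ | $A_\psi$ | $O_\psi$ |
|---|---|---|
| $R$ | $r_*\le\lvert x-x_*\rvert_r\le\frac14$ | $0<\lvert x-x_*\rvert_r<\frac12$ |
| $\psi_0$ | $\chi_0\ge\frac18,\ \frac{\rho_*}6\le\rho\le2$ | $\chi_0>\frac1{16},\ 0<\rho<3$ |
| $\psi_{j,\sigma}$ | $\chi_{j,\sigma}\ge\frac18,\ 3\rho_*\le\rho\le2$ | $\chi_{j,\sigma}>\frac1{16},\ 2\rho_*<\rho<3$ |

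All these sets lie in $\Omega_r$. Choose $\omega_\psi\in C_c^\infty(O_\psi;[0,1])$ equal to 1 on $A_\psi$.

Divide the functions into four groups: $R$, the bar, the keys with even $j$, and the keys with odd $j$. Within each group the sets $O_\psi$ are disjoint. For group $k$, set

$$
a_k=\sum_\psi\omega_\psi\nabla\psi,\qquad V_k=c_1\kappa\sum_\psi\omega_\psi .
$$

By Lemma A.2, $|\nabla\psi|\ge c_1\kappa$ on $O_\psi$. Hence $0\le V_k\le|a_k|\le C\kappa/h$, and the Hamiltonian (3.2) satisfies

$$
H(x,\nabla\psi(x))\le-c_1\kappa\qquad(x\in A_\psi). \tag{A.4}
$$

Finally, take $\zeta\in C_c^\infty((\rho_1/2,3);[0,1])$ equal to 1 on $[\rho_1,2]$. Define

$$
u^z=14\kappa\,\zeta(\rho)\sum_{j=1}^N\chi_{j,z_j}\ \text{ on }\mathcal C,\qquad u^z=0\ \text{ elsewhere},\qquad D=[-\rho_1,0]\times\{|y|\le r\rho_1\}.
$$

The keys are at rest wherever $\zeta\ne0$, so $u^z$ does not depend on $f$. It is affine in $z$, since $\chi_{j,z_j}=\frac{1+z_j}2\chi_{j,+}+\frac{1-z_j}2\chi_{j,-}$. Its derivative bounds follow from Lemma A.1.

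## Appendix B Proof of Theorem 5.1

Let $H$ have the form (3.2), with the coefficients of Appendix A on $\Omega_r$. Let $u_0\ge0$ be bounded, Lipschitz and equal to $u^z$ on $\Omega_r$. Since constants are solutions, $u\ge0$.

### B.1 Accepted inputs

Suppose that $z=z^i$ with $i\in I$. Let $U(x)$ be the maximum of

- $R(x)$;
- $\psi_{j,z_j}(x)$ for $1\le j\le N$, if $x\in\mathcal C$;
- $\psi_0(x)$, if $x\in\mathcal C$ and $\tau\le4i$.

By (A.2), the bar and keys lie strictly below $R$ near the boundary and the apex of $\mathcal C$. At $\tau=4i$ we have $\rho>20\rho_*$, so (A.1) gives

$$
\max_j\psi_{j,z_j}=5\kappa\rho-20\kappa\rho_*>4\kappa\rho>\psi_0\quad\text{on }\operatorname{supp}\chi_0 .
$$

Off that support, $\psi_0<R$. Thus the bar does not attain the maximum near $\tau=4i$. Also, $R$ does not attain it on $\{|x-x_*|_r\le r_*\}$. Consequently, $U$ is locally a maximum of finitely many smooth functions.

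We claim that

$$
\underline u(x,t)=\max\{0,\ U(x)+c_1\kappa t-5\kappa\rho_1\}
$$

is a subsolution in $B(0,\frac32)\times(0,2)$. Let a test function $\varphi$ touch $\underline u$ from above at $(x,t)$.

If $\underline u(x,t)=0$, then $\varphi$ has a local minimum there, and $\varphi_t+H(x,\nabla\varphi)=H(x,0)=0$.

Otherwise, let $\psi$ attain the maximum in $U(x)$. Then $\varphi_t=c_1\kappa$ and $\nabla\varphi=\nabla\psi(x)$. We check that $x\in A_\psi$. For the bar and keys this is (A.2). For $R$, positivity of $\underline u$ gives $|x-x_*|_r<2c_1\le\frac14$, and we have seen that $|x-x_*|_r>r_*$. Now (A.4) proves the claim.

Next we compare initial values on $B(0,\frac32)$. For $\rho\le\rho_1$ we have $U\le5\kappa\rho_1$, so $\underline u(x,0)=0$. For $\rho_1\le\rho\le\frac32$, the bar is absent, $R\le0$, and $\psi_{j,z_j}\le14\kappa\chi_{j,z_j}\le u^z$. Hence $\underline u(\cdot,0)\le u_0$.

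The set $D$ lies in $B(0,\frac12)$, and $R\ge-3\kappa\rho_1$ on $D$. Proposition 3.3(1) yields

$$
u(x,1)\ge c_1\kappa-8\kappa\rho_1=\tfrac12c_1\kappa\qquad(x\in D).
$$

This is the second half of (5.1), with $c_0=c_1/2$.

### B.2 Rejected inputs

Suppose that $f(z)=0$. For every $i\in I$, the set $J_i=\{j:z^i_j\ne z_j\}$ is nonempty. Put

$$
\lambda_i(\tau)=(N+1)\Big(1-g\big(\tfrac{\tau-4i}2\big)\Big).
$$

This function vanishes for $|\tau-4i|\le1$ and equals $N+1$ for $|\tau-4i|\ge\frac32$. Define a block and $N$ stubs in $\Sigma$ by

$$
\begin{aligned}
B(\tau)&=\{0\le w_1\le N+1,\ |w_2|\le3,\ |w'|_\infty\le1,\ \operatorname{dist}(w_1,J_i)\le\lambda_i(\tau)\ \text{for all }i\in I\},\\
E_j&=\{w_1=j,\ 3\le-z_jw_2\le4,\ |w'|_\infty\le1\}.
\end{aligned}
$$

Near any given $\tau$, at most one of the constraints indexed by $i$ is nontrivial. Let $Z=Z_1\cup Z_2$ be the closed subset of $\Omega_r$ given by

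$$
Z_1=[-1,2\rho_*]\times\{|y|\le r\},\qquad Z_2=\Big\{x\in\mathcal C:\ 2\rho_*\le\rho\le3,\ w\in B(\tau)\cup\bigcup_jE_j\Big\}.
$$

We have $D\subset Z$. Also $u_0=0$ on $Z$, because $u^z>0$ requires $\rho>\rho_1/2$, $|w_1-j|<\frac34$ and $z_jw_2>3$ for some $j$.

Call $v$ *admissible* at $x\in Z$ if it is the initial velocity of a path that starts at $x$ and stays in $Z$.

**Lemma B.1** (Admissible directions). *For each of the functions $\psi$ and each $x\in Z\cap O_\psi$, some admissible $v$ satisfies (A.3).*

*Proof.* We first construct slow paths in $Z_2$ through a given point $(\tau_0,w)$. If $w$ lies in a stub, or if no constraint is nontrivial near $\tau_0$, keep $w$ fixed. Otherwise let $i$ index the nontrivial constraint. As $|\tau-\tau_0|$ grows, move $w_1$ toward a nearest point of $J_i$ at speed $(N+1)\|g'\|_\infty$, stopping on arrival. This speed is at least the Lipschitz constant of $\lambda_i$. So the path stays in $Z_2$ locally in both directions, as long as $2\rho_*\le\rho\le3$.

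*The return function.* If $x\in Z_1$, use case (d) of Lemma A.2, since $Z_1$ is convex and contains $x_*$. Otherwise $x\in Z_2$ and $\rho>2\rho_*$, and case (c) applies.

*The bar.* If $\rho<2\rho_*$, then $x$ is an interior point of $Z_1$ and every direction is admissible. If $\rho\ge2\rho_*$, then $w\in B(\tau)$. Indeed, the stubs miss $\operatorname{supp}\chi_0$, and at $\rho=2\rho_*$ the block contains this support.

When $\chi_0\ge\frac12$, use case (a). Otherwise use case (b). Moving along $\nabla_w\chi_0$ does not increase $|w_l|$ for $l\ge2$. It changes $w_1$ only when $w_1\notin[1,N]$, and then moves it toward $[1,N]$, which contains every $J_i$. So this direction is admissible.

*The key $(j,\sigma)$.* Here $\rho>2\rho_*$, so $x\in Z_2$, and $|w_1-j|<\frac34$.

Suppose first that the key is at rest. Then $\sigma w_2>3$, so $w$ lies in a stub. This forces $w\in E_j$ and $\sigma=-z_j$. Let $F=E_j$.

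Suppose next that the key is not at rest. Then $|\tau-4i|<\frac34$ and $\sigma=z^i_j$ for some $i\in I$. Since $\lambda_i=0$ near $\tau$, the coordinate $w_1$ is an integer, so $w_1=j$. If $j\notin J_i$, then $\sigma=z_j$ and $w\in E_j$. This gives $\sigma w_2\le-3$, where $\chi_{j,\sigma}$ vanishes, a contradiction. Hence $j\in J_i$ and $\sigma=-z_j$. Let

$$
F=\{w_1=j,\ -3\le\sigma w_2\le4,\ |w'|_\infty\le1\}.
$$

In both cases $F$ is a box that contains $w$ and the center $(j,\sigma m_{j,\sigma}(\tau),0)$ of the key. It lies in the cross-section of $Z_2$ for all nearby $\tau$. If $\chi_{j,\sigma}\ge\frac12$, use case (a) with $w$ fixed. Otherwise use case (b). Each component of $\nabla_w\chi_{j,\sigma}$ vanishes or points toward the center, so this direction stays in $F$. □

Let $W=0$ on $Z$ and $W=\|u_0\|_\infty$ elsewhere, independently of time. This function is lower semicontinuous and dominates $u_0$. We claim that it is a supersolution.

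Let $\varphi$ touch $W$ from below at $(x,t)$, and put $q=\nabla\varphi(x,t)$. Then $\varphi_t=0$. If $x\notin Z$, then $q=0$ and $H(x,q)=0$.

If $x\in Z$, the restriction of $\varphi(\cdot,t)$ to $Z$ has a local maximum at $x$. Thus $q\cdot v\le0$ for every admissible $v$. Any term of (3.2) with $V_k(x)=0$ is nonnegative. If $V_k(x)>0$, then $x\in O_\psi$ for exactly one $\psi$ in group $k$. With $v$ from Lemma B.1,

$$
|q-a_k(x)|\ge\frac{(\omega_\psi\nabla\psi-q)\cdot v}{|v|}\ge c_1\kappa\,\omega_\psi(x)=V_k(x).
$$

Hence $H(x,q)\ge0$, as claimed. By comparison, $0\le u\le W$, so $u$ vanishes on $Z\supset D$. This completes the proof of Theorem 5.1. □

## Appendix C Proofs of Theorems 5.2 and 5.3

### C.1 Proof of Theorem 5.2

For $n\ge n_0$, put $h_n=2^{-n}$ and $r_n=n^{-2}$. Let $\kappa_n=2^{-ns}/n$ in part (1). Let $\kappa_n=\exp(-A'2^n)$ in part (2), with $A'$ fixed below.

Apply Theorem 5.1 to $(r_n,h_n,\kappa_n)$, with the function $f_{N_n}$ of Lemma 2.1. Here

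$$
N_n\ge c\,(2^nn^{-2})^{d-1}. \tag{C.1}
$$

Since $\sum r_n<\infty$, for $n_0$ large we can translate the cylinders $\Omega_{r_n}$ in $y$ so that they are disjoint and lie in one period cell. Add their coefficients and periodize. The summands have disjoint supports and size $C\kappa_n/h_n\to0$. The sums are therefore continuous, and they define one Hamiltonian $H$ of the form (3.2). For $n_0$ large, $\beta(H)\le\beta$.

By the last assertion of Theorem 5.1, this $H$ satisfies (5.1) for every $n$, with the translated set $D_n$ and the periodized data $u_n^z$.

In part (1), put $v_n^z=u_n^z$. Its $C^s$ norm is at most $C/n$, so it belongs to $\mathcal K_s$.

In part (2), let $v_n^z$ be the convolution of $u_n^z$ with a tensor Jackson kernel of degree comparable to $A/h_n$. Jackson's inequality gives $\|v_n^z-u_n^z\|_\infty\le C\kappa_n/A$, which is at most $c_0\kappa_n/4$ for a suitable $A=A(d)$. The Fourier coefficients of $v_n^z$ are bounded by $C\kappa_n$, so

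$$
\sum_\xi e^{|\xi|}|\hat v_n^z(\xi)|\le\kappa_ne^{A'/h_n}=1
$$

for a suitable $A'=A'(d)$. Thus $v_n^z\in\mathcal K_\omega$.

In both parts $v_n^z$ is affine in $z$. By Proposition 3.3(2), on $D_n$ we have

$$
\mathcal G^H(v_n^z)\le\tfrac14c_0\kappa_n\ \text{ if }f_{N_n}(z)=0,\qquad \mathcal G^H(v_n^z)\ge\tfrac34c_0\kappa_n\ \text{ if }f_{N_n}(z)=1.
$$

Let $\mu$ be the law of $v_n^z$, where $n$ is drawn with probability proportional to $n^{-2}$ and $z$ is uniform.

Consider a DeepONet with $S\le2^{N_n/7}$. For each $x\in D_n$, the map

$$
z\mapsto\mathcal G_{\mathbb N}(v_n^z)(x)-\tfrac12c_0\kappa_n
$$

is a network with $S$ neurons, because $T_mv_n^z$ is affine in $z$. By Lemma 2.1, the error at $x$ is at least $c_0\kappa_n/4$ for at least a quarter of all $z$. Integrating over $D_n$ shows that the left side of (5.2) is at least

$$
\varepsilon_n:=c\,n^{-2}r_n^{d-1}\kappa_n=c\,n^{-2d}\kappa_n .
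$$

Given a small $\varepsilon$, choose $n$ with $\varepsilon_{n+1}\le\varepsilon<\varepsilon_n$. Then (5.2) forces $S>2^{N_n/7}$.

In part (1), $n\le C\log\frac1\varepsilon$ and $2^n\ge c(\varepsilon n^{2d+1})^{-1/s}$. In part (2), $n\le C\log\log\frac1\varepsilon$ and $2^n\ge c\log\frac1\varepsilon$. Substitution in (C.1) gives both bounds. □

### C.2 Proof of Theorem 5.3

Fix $s$ and $\gamma$. Let $e(H,S)$ be the infimum of the uniform error for $\overline{\mathcal G}{}^H$ on $\mathcal K_s$ over DeepONets with at most $S$ neurons. By Proposition 3.3(2), it is 1-Lipschitz in $H$. Hence the sets

$$
\mathcal O_n=\big\{H\in\mathcal H:\ e\big(H,\exp(\varepsilon^{-\gamma})\big)>\varepsilon\ \text{ for some }0<\varepsilon<1/n\big\}
$$

are open. It suffices to prove that they are dense, and then to intersect over $n$, $s$ and rational $\gamma$.

Let $H_0\in\mathcal H$ and $\beta>0$. Choose $\lambda\in(0,\frac12)$ and $\alpha\in C(\mathbb T^d)$ such that $\alpha$ is constant on $B(0,4\lambda)$ and $\|\alpha-H_0(\cdot,0)\|_\infty\le\beta/4$.

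Apply Theorem 5.1 with $r=1$, small $h$, $\kappa=c'h^s$ and $f=f_N$. Let $H'$ be the Hamiltonian (3.2) with the periodized coefficients $a_k(x/\lambda)$ and $V_k(x/\lambda)$. Let $v^z$ be its solution with the periodized initial value $\lambda u^z(x/\lambda)$. For $c'=c'(d,s,\lambda,\beta)$ small, Proposition 3.3(3) and the bounds of Theorem 5.1 give

$$
v^z(\cdot,0)\in\mathcal K_s,\qquad\beta(H')\le\beta/8,\qquad|\nabla v^z|\le\beta/4 .
$$

By scaling and (5.1), $v^z(0,\lambda)=0$ if $f_N(z)=0$, and $v^z(0,\lambda)\ge c_0\kappa\lambda$ otherwise.

Define

$$
H_1(x,q)=\min\{H_0(x,q),\ \alpha(x)-\beta+H'(x,q)\}\ \in\mathcal H .
$$

The inequality $H_0(x,q)\le H_0(x,0)+|q|$ gives $\|H_1-H_0\|_\infty\le2\beta$. For $|q|\le\beta/4$,

$$
\alpha(x)-\beta+H'(x,q)\le H_0(x,0)-\tfrac34\beta+|q|\le H_0(x,q)-\tfrac34\beta+2|q|<H_0(x,q).
$$

Every test function touching $v^z$ has spatial gradient in this range. Therefore $v^z+(\beta-\alpha(0))t$ solves the equation with Hamiltonian $H_1$ in $B(0,4\lambda)\times(0,\infty)$. Proposition 3.3(1) gives

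$$
\overline{\mathcal G}{}^{H_1}\big(v^z(\cdot,0)\big)(0,\lambda)=v^z(0,\lambda)+(\beta-\alpha(0))\lambda .
$$

Lemma 2.1 now shows that $e(H_1,2^{N/7})\ge c_0\kappa\lambda/2$.

Put $\varepsilon=c_0\kappa\lambda/3$, a fixed multiple of $h^s$. Since $N\ge ch^{-(d-1)}$ and $\gamma s<d-1$, for small $h$ we have $\varepsilon<1/n$ and $\exp(\varepsilon^{-\gamma})\le2^{N/7}$. Thus $H_1\in\mathcal O_n$, and Baire's theorem completes the proof. □
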